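\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\ave}[1]{\left\langle #1 \right\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\begin{document}
\title{Equilibrium from a time-reversed copy: a short proof of the no-go theorem for linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An experiment seldom records all the variables of a system. According to the no-go theorem of Lucente, Baldassarri, Puglisi, Vulpiani and Viale, the spontaneous fluctuations of one linear observable of a linear Gaussian system cannot be told apart from equilibrium fluctuations. We prove this by pairing the system with an independent copy run backwards in time. Reversing time then only exchanges the two copies, so their sum and difference obey detailed balance, while the normalized sum reproduces the data. The argument works in every dimension, with or without memory, and it turns a Markovian system into a Markovian one. No parameters have to be matched. We also determine exactly when a two-variable system can be imitated with variables that are all even under time reversal.
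\end{abstract}
\maketitle

\section{Introduction}

A property of a physical system can be inferred from data only if the models that possess it and those that lack it predict different data. The most direct way to prove that an inference is impossible is therefore to exhibit two models that differ in the property and agree on all the observations.

Here the property is thermodynamic equilibrium. A vector $x\in\mathbb{R}^D$ follows a linear equation with Gaussian noise, and only the scalar $y=a\cdot x$ is recorded. Can the record reveal that the system is driven? Lucente \emph{et al.}~\cite{source} answered in the negative (see also the review~\cite{review}). They argue that $y$ is statistically reversible, that it is indistinguishable from an equilibrium signal, and that it does not separate response from noise, as a test of the fluctuation-dissipation relation (FDR) would require.

Reversibility of $y$ is a one-line observation of Weiss~\cite{weiss}, which we do not claim to shorten. It does not settle the question, since a reversible signal might still be one that no equilibrium system of the relevant kind can produce. The substance of the theorem is the existence of an \emph{equilibrium twin}: a system at equilibrium in its whole phase space, with an observable that has the law of $y$. The purpose of this paper is to show that a twin can be written down in one line, Eq.~(\ref{mirror}) below.

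Section~\ref{gyrator} treats the two-variable example of Ref.~\cite{source}. Section~\ref{nogo}, which does not depend on it, states and proves the general theorem. Section~\ref{wayout} lists the information that escapes the theorem, and Section~\ref{conclusions} concludes. The Appendix extends one step to non-differentiable correlations.

\subsection{Brief review of earlier proofs}

Ref.~\cite{source} solves the dynamics in Fourier space and illustrates the ambiguity between response and noise with examples. It constructs twins for $D=2$, by matching the coefficients of the power spectrum. Netz~\cite{netz} treats a scalar inertial Langevin equation with arbitrary memory, and finds an equilibrium memory kernel by matching one-sided Fourier transforms. A stationary Gaussian signal can also be represented by a bath of infinitely many oscillators, in the manner of Ref.~\cite{fkm}. These last two constructions do not supply a twin with finitely many Markovian variables, even when $x$ is of that kind.

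Markovian twins in any dimension follow from the theory of passive reciprocal realizations~\cite{willems,av,ak,rw}. One passes to a minimal realization, obtains one quadratic form from passivity and another from reciprocity, and finds coordinates adapted to both. This gives the smallest possible dimension. The no-go theorem has no need of minimality, and all these steps disappear if $2D$ variables are allowed.

Restoring a reversal symmetry by doubling is an old idea. It underlies Bateman's mirror oscillator~\cite{bateman} and lifted Markov chains~\cite{dhn}. We also recall a synthesis of reciprocal networks with twice the minimal number of reactive elements, associated with Koga (cf.~\cite{av}). The matrix $M$ below may be implicit there; we have not been able to check this. The equation of motion in Sec.~\ref{motion} is that of Mori and Kubo~\cite{mori,kubo}. Its use for this problem is close to Ref.~\cite{netz}, and its derivation from a Volterra equation is in Ref.~\cite{wzs}. What we add is the proof of the no-go theorem by exchange of two copies, together with the short treatment of $D=2$.

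\section{A pitfall with two variables}
\label{gyrator}

Consider the Brownian gyrator~\cite{gyr},
\begin{equation}\label{bg}
\dot x+Ax=\xi,\qquad
A=\begin{pmatrix}\alpha&-\lambda\\-\mu&\gamma\end{pmatrix},\qquad
\ave{\xi(t)\xi(t')^T}=\nu\,\delta(t-t'),
\end{equation}
in its stationary state, with $\nu$ positive definite and $y=x_1$. Rescale $x_1$ to unit variance, and take as hidden variable a unit-variance combination of $x_1$ and $x_2$ uncorrelated with $x_1$. The textbook formulas for an Ornstein--Uhlenbeck (OU) process~\cite{gardiner} then read
\[
\nu=A+A^T,\qquad \cC(t)\equiv\ave{x(t)x(0)^T}=e^{-At}\quad(t\ge0).
\]
Conversely, every $A$ with $A+A^T$ positive definite defines such a system.

By the Cayley--Hamilton theorem, $\cC_y=\cC_{11}$ solves
\[
\ddot\cC_y+(\alpha+\gamma)\dot\cC_y+(\alpha\gamma-\lambda\mu)\cC_y=0,\qquad
\cC_y(0)=1,\quad\dot\cC_y(0^+)=-\alpha .
\]
The data thus depend on the couplings only through $\lambda\mu$. Put $s=1$ if $\lambda\mu\ge0$ and $s=-1$ otherwise, and replace
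\[
\lambda\to\sqrt{|\lambda\mu|},\qquad \mu\to s\sqrt{|\lambda\mu|}.
\]
The product is unchanged. Also $|\lambda+\mu|$ does not increase, so $A+A^T$ remains positive definite. Now $SAS=A^T$ with $S=\mathrm{diag}(1,s)$. Hence the Gaussian processes $x(t)$ and $Sx(-t)$ have the same correlation and the same law, which is detailed balance.

We have obtained a twin with two variables. Its two noises are independent if $s=-1$, and become so for $s=1$ after $x_2\to x_2-(\nu_{12}/\nu_{11})x_1$. Rescaling $x_2$ gives $\nu_{22}$ any positive value. For $s=1$ this is the infinite family of Ref.~\cite{source}.

The pitfall is that for $\lambda\mu<0$ the hidden variable of the twin is odd, and this cannot be avoided. Take an equilibrium OU process of any dimension with even variables only, normalized to unit covariance. Its drift matrix $M$ is symmetric, so a unit-variance observable $y=b\cdot z$ has $\cC_y(t)=b\cdot e^{-Mt}b$ and
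\begin{equation}\label{cs}
\ddot\cC_y(0^+)-\dot\cC_y(0^+)^2=|Mb|^2-(b\cdot Mb)^2\ge0 .
\end{equation}
For the gyrator the left side is $(A^2)_{11}-\alpha^2=\lambda\mu$. \emph{An OU twin with even variables only exists if and only if $\lambda\mu\ge0$} in the normalized coordinates.

Ref.~\cite{source} notes an obstruction when the correlation oscillates, but one can occur with real rates too. The choice $\alpha=1$, $\gamma=4$, $\lambda=-\mu=\sqrt2$ gives $\cC_y(t)=2e^{-2|t|}-e^{-3|t|}$, for which the matching formulas in Sec.~III of Ref.~\cite{source} have no real solution. The general theorem must therefore admit odd variables, as the definition of detailed balance in that paper does.

\section{The ``no-go'' theorem in any dimension}
\label{nogo}

As in Ref.~\cite{source}, a linear system is an equation
\begin{equation}\label{lin}
\cL x=\cB\xi+h,\qquad x(t)\in\mathbb{R}^D .
\end{equation}
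Here $\cL$ and $\cB$ are matrices of convolution operators, derivatives included, $\xi$ is a centred stationary Gaussian noise, white or coloured, and $h$ is an external field. The response is $\cR=\cL^{-1}$. At $h=0$ the stationary solution is a centred Gaussian process, whose correlation $\cC(t)=\ave{x(t)x(0)^T}=\cC(-t)^T$ is assumed finite and continuous. The OU case is $\cL=\partial_t+A$ with white noise, the eigenvalues of $A$ having positive real parts. We write $\cA^\dagger(t)=\cA(-t)^T$ for the adjoint of a kernel and $\theta$ for the step function.

By an \emph{equilibrium system} we mean a stationary Gaussian process $z$, with Gibbs distribution $\propto e^{-|z|^2/2}$, that solves a causal linear equation $\cL_z z=\eta+h$ at $h=0$ and meets both of the criteria used in Ref.~\cite{source}:
\begin{itemize}
\item \emph{Detailed balance.} The processes $z(t)$ and $Sz(-t)$ have the same law, where $S$ is a diagonal matrix of parities $\pm1$. In particular the entropy production is zero.
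\item \emph{The FDRs of the first and second kind.} The response $\cR_z$ and the covariance $\Sigma_z$ of the noise $\eta$ satisfy
\begin{equation}\label{fdr}
\cC_z=\cR_z+\cR_z^\dagger,\qquad \Sigma_z=\cL_z+\cL_z^\dagger .
\end{equation}
\end{itemize}
Writing $\cL_z=\partial_t+\Gamma$, the second relation is the familiar $\Sigma_z=\Gamma+\Gamma^\dagger$ between noise and friction at unit temperature. Following Mori and Kubo, we start memory integrals in this equation at $t=0$, with $z(0)$ independent of the noise.

\medskip
\noindent\textbf{Theorem.} {\itshape Let $y=a\cdot x$ be a non-zero observable of a linear system in its stationary state.
\begin{enumerate}
\item[(i)] The processes $y(t)$ and $y(-t)$ have the same law. Thus every Kullback--Leibler divergence between forward and backward records is zero.
\item[(ii)] There is an equilibrium system with at most $2D$ variables and a linear observable that has the law of $y$. If $x$ is an OU process, so is this system. If memory is allowed, a single variable also suffices.
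\item[(iii)] Infinitely many linear systems have the same unperturbed trajectories as $x$ and pairwise non-proportional responses.
\end{enumerate}}

\noindent The only fact needed about the data is that a centred Gaussian law is determined by its covariance.

\subsection{The time-reversed copy}

Choose coordinates in which $\cC(0)=I$. (If $\cC(0)$ is singular, first restrict to its range, where $x$ lives. In the OU case this range is invariant under $A$, since it contains the columns of $\cC(t)=e^{-At}\cC(0)$ for $t\ge0$.) Let $x'$ be an independent copy of $x$, and define $z=(u,v)$ by
\begin{equation}\label{mirror}
\boxed{\;u(t)=\frac{x(t)+x'(-t)}{\sqrt2},\qquad v(t)=\frac{x(t)-x'(-t)}{\sqrt2}\;}
\end{equation}
This process is centred, stationary and Gaussian, with $\cC_z(0)=I$.

Exchanging $x$ and $x'$ leaves their joint law unchanged, and sends $(u(t),v(t))$ to $(u(-t),-v(-t))$. So \emph{$z$ obeys detailed balance}, with $u$ even and $v$ odd.

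The correlation of $a\cdot u$ is $\frac12[\cC_y(t)+\cC_y(-t)]=\cC_y(t)$, because a scalar autocorrelation is even. So \emph{$a\cdot u$ has the law of $y$}. As $u(t)$ and $u(-t)$ have the same law, this also gives (i).

\subsection{Its equation of motion}
\label{motion}

We take as response the causal half of the correlation, and as operator its causal inverse:
\[
\cR_z=\theta\,\cC_z,\qquad \cL_z=\cR_z^{-1},\qquad \eta=\cL_z z\quad(t>0).
\]
The first FDR holds by definition. The noise $\eta$ is Gaussian, with covariance
\begin{equation}\label{second}
\Sigma_z=\cL_z(\cR_z+\cR_z^\dagger)\cL_z^\dagger=\cL_z^\dagger+\cL_z ,
\end{equation}
which is the second FDR. It is independent of $z(0)$, because $\ave{\eta(t)z(0)^T}=(\cL_z\cR_z)(t)=0$ for $t>0$. As usual for a noise, these identities are read against smooth test functions $f$ with compact support in $t>0$: one sets $(f,\eta)=\int_0^\infty(\cL_z^\dagger f)\cdot z\,dt$ and uses $\cR_z^\dagger\cL_z^\dagger f=f$. By causality all the integrals run over bounded intervals. It remains to exhibit the inverse.

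\emph{The OU case.} For $t\ge0$ the correlations of $x(t)$ and $x'(-t)$ are $e^{-At}$ and $e^{-A^Tt}$. Equation~(\ref{mirror}) is an orthogonal change of variables on this pair, so
\[
\cC_z(t)=e^{-Mt},\qquad
M=\begin{pmatrix}G&J\\J&G\end{pmatrix},\qquad
G=\frac{A+A^T}{2},\quad J=\frac{A-A^T}{2}.
\]
Hence $\cL_z=\partial_t+M$ and $\Sigma_z=(M+M^T)\delta$. The twin is the OU process
\begin{equation}\label{twin}
\dot u=-Gu-Jv+\eta_u,\qquad \dot v=-Gv+J^Tu+\eta_v,
\end{equation}
where $\eta_u$ and $\eta_v$ are independent white noises of covariance $2G$.

\emph{The case with memory.} Suppose that $\cC_z$ is continuously differentiable on $[0,\infty)$; the Appendix removes this assumption. Then $\partial_t\cR_z=1+k$, where $k$ is convolution with $\theta\dot\cC_z$, and
\[
\cL_z=\partial_t\,(1-k+k^2-\cdots).
\]
The series converges: if $\|\dot\cC_z\|\le c$ on $[0,\tau]$, the kernel of $k^j$ is bounded there by $c^j\tau^{j-1}/(j-1)!$. Integrating the equation of motion once and applying $1+k$ shows that, in a field $h$, its only solution with the given initial value is $z+\cR_zh$.

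The same construction applies to the single variable $y/\sqrt{\cC_y(0)}$, which obeys detailed balance by (i). This completes the proof of (ii).

\subsection{Response and noise}

For $\kappa>0$ let $\cK=(\partial_t+\kappa)(\partial_t+1)^{-1}$. This scalar filter is causal, and so is its inverse, whose kernel is $\delta(t)+(1-\kappa)\theta(t)e^{-\kappa t}$. The system
\[
\cK\cL x=\cK\cB\xi+h
\]
has the same stationary solution as (\ref{lin}) at $h=0$, and its response is $\cR\cK^{-1}$. If two such responses were proportional, applying $\cL$ would make the two kernels $\cK^{-1}$ proportional, which forces equal values of $\kappa$. This proves (iii), and the theorem.\hfill$\square$

\subsection{Consequences for inference}

Suppose that a test based on the record of $y$ announces ``non-equilibrium'' with probability at most $p$ on every equilibrium system. By (ii) it does so with probability at most $p$ on every linear system, however long the record. This remains true when both classes are restricted to OU processes. By (iii) the data cannot certify an FDR either: such a relation fixes the response from the correlation up to a constant, so it holds for at most one $\kappa$.

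The twin (\ref{twin}) is an ordinary thermal system. It describes unit capacitors with voltages $u$ and unit inductors with currents $v$, coupled by ideal transformers $J$ and damped by resistors at one common temperature. Adding $-\epsilon(t)\,b\cdot z$ to its energy, with $b=(a,0)$, produces the force $\epsilon Mb$. The observable $b\cdot z$ then responds with $b\cdot e^{-Mt}Mb=-\dot\cC_y(t)$, which is Kubo's formula. Finally, $z$ and $-z$ have the same law, so $S$ may be replaced by $-S$. The theorem thus covers an odd observable, such as a velocity, as well as an even one.

\section{Ways out}
\label{wayout}

The proof shows which additional information can help. First, the scalar nature of $y$ entered only through $\cC_y(t)=\cC_y(-t)$. For several observables $Y=Px$, the process $Pu$ has correlation $\frac12(\cC_Y+\cC_Y^T)$, so the twin reproduces the data exactly when $\cC_Y(t)$ is symmetric for all $t$. A second channel can therefore be informative; see Ref.~\cite{bi} for a recent two-channel approach. Second, the twin need not share the response of the original system. This leaves room for perturbation experiments and for the comparison of different parameter values proposed in Ref.~\cite{source}. Third, if the system is known to be an OU process with even variables only, a violation of (\ref{cs}) proves that it is out of equilibrium.

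\section{Conclusions}
\label{conclusions}

The no-go theorem follows from two symmetries. A stationary process paired with its reversed copy is reversible up to exchange of the copies, and a scalar autocorrelation is even. Gaussian statistics turn the second symmetry into equality in law, and the FDRs reduce to the identity (\ref{second}). In the Markovian case the twin is read off from the symmetric and antisymmetric parts of the drift, with no spectrum to compute and no realization theory. The cost is a factor of two in the number of variables, which Section~\ref{gyrator} avoids for the gyrator.

\appendix
\section{Non-differentiable correlations}

We construct $\cL_z$ assuming only that $\cC_z$ is continuous and $\cC_z(0)=I$. By Bochner's theorem $\cC_z(t)=\int e^{i\omega t}d\rho(\omega)$, where $\rho$ is a positive semidefinite matrix measure of total mass $I$. Choose $\Omega$ with $\rho([-\Omega,\Omega])\ge I/2$. The Laplace transform of $\cR_z$ is $\widehat\cR(s)=\int(s-i\omega)^{-1}d\rho(\omega)$. For a complex unit vector $e$ and $\mathrm{Re}\,s\ge1$,
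\[
|\widehat\cR(s)e|\ge\mathrm{Re}\,e^*\widehat\cR(s)e
=\int\frac{\mathrm{Re}\,s}{|s-i\omega|^2}\,e^*d\rho(\omega)\,e
\ge\frac{1}{2(|s|+\Omega)^2}.
\]
Thus $s^{-4}\widehat\cR(s)^{-1}$ is holomorphic and $O(|s|^{-2})$ in this half-plane. By Laplace inversion it is the transform of a continuous function $g$ that vanishes for $t\le0$. The distribution $\cL_z=\partial_t^4g$ is the required causal inverse. For a test function $f$, the function $\cL_z^\dagger f$ is smooth and vanishes at large times, so the computation (\ref{second}) is unchanged.

The solution $z+\cR_zh$ is again unique. Let $w$ be continuous, zero for $t\le0$, with $\cL_zw=0$ for $t>0$. The distribution $\cL_zw$ is supported at the origin, so it equals $\sum_{j\le m}c_j\delta^{(j)}$, and $w=\sum_{j\le m}\partial_t^j\cR_z\,c_j$. Integrating $m$ times and letting $t\to0^+$ gives $c_m=0$, because $\cR_z(0^+)=I$. By descent all the $c_j$ vanish, and $w=0$. For the difference of two mean-square continuous solutions, apply this to its product with an arbitrary square-integrable random variable, after averaging.

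\end{document}
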